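# LogTrack: Asymptotically Optimal Behavior Policies for Pessimistically Initialized DoMo-VI

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly multi-step off-policy value iteration (DoMo-VI) converges at a rate that depends on its behavior policy. We determine the largest speed-up over value iteration that the choice of behavior policy can guarantee. We study exact iterations from a pessimistic initial value, in the worst case over finite MDPs. The number of actions $A$ and the trace threshold $\bar c<A$ are fixed, and the horizon $H=1/(1-\gamma)$ tends to infinity. For behavior policies fixed in advance, the best speed-up is the constant $1/(1-\bar c/A)$. For behavior policies chosen from past value and action-value iterates, it is $1/(1-\bar c)$ when $\bar c<1$, and it jumps to $\log H/\log(A/\bar c)$ when $\bar c\ge1$. All leading constants are exact. The adaptive rates are attained by a new rule, LogTrack, and no randomized rule does better. For nonnegative rewards, a variant that needs only one entropy-regularized policy evaluation per iteration attains the speed-up $\log H/\log A$. This improves on the dimension-free rate $\gamma$ of policy iteration and policy mirror descent.

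## 1. Introduction

An off-policy control algorithm involves two policies: a *target policy*, which it improves, and a *behavior policy*, which generates its data. In multi-step methods the behavior policy also decides how far reward information travels in one update, because traces are cut wherever the two policies disagree (Munos et al., 2016; Espeholt et al., 2018).

Tang et al. (2023) proposed DoMo-VI, which uses the V-trace operator for both improvement and evaluation. For a fixed behavior policy they proved linear convergence at a rate between $0$ and the discount factor $\gamma$. The fast end of this range requires a behavior policy that already covers the optimal actions, and those actions are unknown.

It is natural to adapt the behavior policy during the run. Yet even policy iteration, which fully evaluates its latest greedy policy, has worst-case rate $\gamma$ on large state spaces (Johnson et al., 2023). This work addresses the resulting question: how much acceleration can DoMo-VI guarantee at a given trace threshold, under the best choice of behavior policies? We answer it for exact iterations from a pessimistic initial value, with $A$ and $\bar c$ fixed and $\gamma\to1$.

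**Minimax speed-up of DoMo-VI.** We find the optimal speed-up, with its leading constant, for every $\bar c<A$ (Section 3). It is bounded if the behavior policies are fixed in advance, if they copy the previous target policy, or if $\bar c<1$. For adaptive rules and $\bar c\ge1$ it is $\log H/\log(A/\bar c)$. The transition occurs at the customary V-trace threshold $\bar c=1$.

**Logarithmic tracking (LogTrack).** The main technical contribution is a rule that attains the adaptive rates (Section 4). It plays a softmax policy whose scores follow the action values through a logarithm. The same rule gives a policy iteration method that solves one linear system per iteration. For nonnegative rewards, this method reduces the error by a factor $\varepsilon$ in $(1+o(1))H\log A\,\log(1/\varepsilon)/\log H$ iterations, whatever the number of states.

## 2. Background

Consider an MDP with finite state space $\mathcal X$, actions $\{1,\dots,A\}$ with $A\ge2$, expected reward $r$, transition kernel $P$ and discount $\gamma\in(0,1)$. Let $V^\pi$ be the value of a Markov policy $\pi$ and $V^*$ the optimal value.

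**Notation.** Write $H=1/(1-\gamma)$ and $Q_V=r+\gamma PV$. The Bellman operators are $\mathcal T^\pi V(x)=\sum_a\pi(a|x)Q_V(x,a)$ and $\mathcal TV(x)=\max_aQ_V(x,a)$. Inequalities between functions are pointwise, $\|\cdot\|$ is the sup norm, and logarithms are natural. The uniform policy is $\nu$. For $\lambda\in[0,1)$ put

$$\xi(\lambda)=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$

### 2.1 Off-policy evaluation

Given a target policy $\pi$, a behavior policy $\mu$ and a threshold $\bar c\ge0$, let $q^\pi=\min(\bar c\mu,\pi)$ and $P^{q}U(x)=\sum_aq(a|x)PU(x,a)$. The V-trace operator, in the form used by Tang et al. (2023), is

$$\mathcal R^{\pi,\mu}_{\bar c}V=V+(I-\gamma P^{q^\pi})^{-1}(\mathcal T^\pi V-V).\tag{1}$$

When $\mu$ has full support, this is the expected V-trace target with traces $\min(\bar c,\pi/\mu)$. Eqn (1) makes sense for every $\mu$, and our lower bounds allow every $\mu$. LogTrack uses only policies with full support.

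### 2.2 Optimal control by DoMo-VI

We let the behavior policy change between iterations:

$$\pi_{i+1}\in\arg\max_\pi\mathcal R^{\pi,\mu_i}_{\bar c}V_i,\qquad V_{i+1}=\mathcal R^{\pi_{i+1},\mu_i}_{\bar c}V_i.\tag{2}$$

The maximum is over Markov policies and is taken at all states simultaneously. Write $Q_i=Q_{V_i}$ and $M_i=\mathcal TV_i$.

An *instance* is a finite MDP with an initial value satisfying

$$\mathcal TV_0\ge V_0,\qquad\|V^*-V_0\|\le1.$$

The first condition is what we mean by pessimistic initialization, and the second fixes the scale. Rewards in $[0,1-\gamma]$ with $V_0=0$ are an example.

An *adaptive rule* knows $\mathcal X,A,\gamma,\bar c$ and chooses $\mu_i$ as any function of the full tables $(V_j,Q_j)_{j\le i}$ and a random seed. By Lemma 1 below, these data determine the sets of maximizers in all earlier iterations. The rule may therefore also break ties and reuse earlier target policies. A *fixed schedule* is a deterministic sequence $(\mu_i)$ that depends only on $\mathcal X,A,\gamma,\bar c$.

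## 3. Minimax speed-up of DoMo-VI

Under pessimistic initialization, a DoMo-VI iteration has a simple description.

**Lemma 1 (Stopping form).** *Suppose $\mathcal TV_i\ge V_i$. Then the maximum in Eqn (2) is attained, and $V_{i+1}$ is the unique solution of*

$$V_{i+1}(x)=M_i(x)+\max_q\sum_aq(a)\big(Q_{i+1}(x,a)-M_i(x)\big),\tag{3}$$

*where $0\le q\le\bar c\mu_i(\cdot|x)$ and $\sum_aq(a)\le1$. The set of maximizing policies is determined by $\mu_i,Q_i,Q_{i+1}$. Every maximizer satisfies*

$$V_i\le\mathcal TV_i\le V_{i+1}\le\mathcal T^{\pi_{i+1}}V_{i+1}\le V^{\pi_{i+1}}\le V^*.\tag{4}$$

In words, actions covered by the behavior policy may use their new values, and the remaining probability receives the old greedy value. Eqn (4) shows that pessimism persists and that every choice of behavior policies gives rate at least as fast as $\gamma$.

For a class of rules, let $\mathcal N(\varepsilon)$ be the least $N\ge1$ for which some rule in the class achieves $\mathbb E\|V^*-V^{\pi_N}\|\le\varepsilon$ on every instance. The class has *speed-up* $s$ if

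$$\mathcal N(\varepsilon)=(1+o(1))\,\frac{H\log(1/\varepsilon)}{s}$$

as $H\to\infty$ with $A$ and $\bar c$ fixed, uniformly over $\varepsilon\in(0,1/2]$. Value iteration is the case $\bar c=0$ and has speed-up $1$.

**Table 1.** Speed-up of pessimistically initialized DoMo-VI.

| Behavior policies | $0\le\bar c<1$ | $1\le\bar c<A$ |
|---|---|---|
| Previous target: $\mu_0=\nu$, $\mu_i=\pi_i$ | $1$ | $1$ |
| Fixed schedules | $1/(1-\bar c/A)$ | $1/(1-\bar c/A)$ |
| Adaptive rules | $1/(1-\bar c)$ | $\log H/\log(A/\bar c)$ |

**Theorem 2 (Exact speed-ups).** *For every fixed $A\ge2$ and $0\le\bar c<A$, the speed-ups are those in Table 1. The second row is attained by $\mu_i\equiv\nu$, and the third by the deterministic rule LogTrack.*

The remaining range is immediate. If $\bar c\ge A$ and $\mu_0=\nu$, no trace is cut and $\pi_1$ is optimal.

### 3.1 Lower bounds on the convergence rate

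The *worst-case loss* of a rule at iteration $N$ is the supremum of $\mathbb E\|V^*-V^{\pi_N}\|$ over instances. The following bounds hold at every discount, and their proofs use only deterministic transitions.

**Theorem 3 (Limits of adaptive rules).** *Let $0\le\bar c<A$ and $N\ge1$, and take any adaptive rule.*

*(a) If $\ell\ge2$ is an integer with $p:=H(\bar c/A)^{\ell-1}<1$, the worst-case loss is at least $\gamma^{(\ell+1)N/(1-p)}$.*

*(b) If $\bar c<1$, the worst-case loss is at least $\gamma\,\xi(\bar c)^N$, even if the rule knows the MDP.*

**Proposition 4 (Fixed and on-policy behavior).** *Let $0\le\bar c<A$ and $N\ge1$.*

*(a) Every fixed schedule has worst-case loss at least $\gamma\,\xi(\bar c/A)^N$. The schedule $\mu_i\equiv\nu$ has worst-case loss at most $\xi(\bar c/A)^N$.*

*(b) Let $k_0$ be the least integer $k\ge2$ with $(\bar c/A)^{k-1}<H^{-2}$. The rule $\mu_0=\nu$, $\mu_i=\pi_i$ has worst-case loss at least $\big(\gamma(1-H^{-2})\big)^{N+k_0}$.*

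The rate $\xi(\bar c/A)$ is what Theorem 2 of Tang et al. (2023) gives for uniform behavior. Part (a) shows that no fixed schedule can guarantee a better one.

### 3.2 Understanding the logarithm

The hard instance for Theorem 3(a) is a chain in which one secret action at each state leads toward a reward. In one iteration, news of the reward crosses $\ell$ unexplored states with a strength of about $(\bar c/A)^\ell$. In exact arithmetic even a very faint signal reveals the secret actions, so the chain alone is not hard.

We therefore charge a toll every $\ell$ states, which blocks faint signals completely. A toll of relative size $1/H$ costs as much as one extra step of discounting. It blocks the signal once $\ell$ exceeds roughly $\log H/\log(A/\bar c)$, so a rule learns about that many secrets per iteration.

## 4. Logarithmic tracking (LogTrack)

We now attain this rate of progress on every instance, including those with stochastic transitions. For a temperature $\delta>0$ and real numbers $f\ge h$, define

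$$F(h,f)=h+\delta\log\Big(1+\frac{f-h}{\delta}\Big).$$

This moves $h$ nearly all the way to $f$ when the gap is much smaller than $\delta$. For large gaps it moves $h$ only logarithmically. Put

$$\kappa=\min(\bar c,1),\qquad c=\max(\bar c,1),\qquad B=A/c,$$

so that $\bar c=\kappa c$. In the main case $\bar c\ge1$ we have $\kappa=1$.

> **Algorithm 1: LogTrack**
>
> Choose an integer $n\ge1$ and $K,\Lambda>0$. Set $W=nK+H\Lambda$ and $\Delta=1$.
>
> **for** each phase **do**
>
> 1. **Reset.** Set $\delta=\Delta/W$, and set $h$ to the current action-value table.
> 2. Repeat for the next $n$ iterations $i$:
>    - **Behavior update.** Set $\mu_i(a|x)\propto\exp(h(x,a)/\delta)$.
>    - **Value update.** Compute $\pi_{i+1}$ and $V_{i+1}$ by Eqn (2).
>    - **Score update.** Set $h\leftarrow F\big(h,\ \kappa Q_{i+1}+(1-\kappa)Q_i\big)$ entrywise.
> 3. **Shrink.** Set $\Delta\leftarrow H\Lambda\delta$.

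Given the action values, the rule costs $O(|\mathcal X|A)$ operations per iteration.

### 4.1 Convergence of LogTrack

**Theorem 5 (Convergence rate of LogTrack).** *Let $0\le\bar c<A$, and suppose that the parameters satisfy*

$$\log B+(1-\kappa)\log(1+W)+W\exp(-ne^{-K})\le\Lambda.\tag{5}$$

*Then on every instance, for every way of breaking ties and every $j\ge1$,*

$$\|V^*-V^{\pi_{jn}}\|\le\Big(1+\frac{nK}{H\Lambda}\Big)^{-j}.$$

For $\bar c\ge1$ and large $H$, one can take $n\sim H/\log^2H$, $K\sim\log H$ and $\Lambda\sim\log(A/\bar c)$. The speed-up is then asymptotic to $K/\Lambda$.

The bound also improves on $\gamma$ at finite horizons. For $A=2$ and $\bar c=1$, both of the following choices satisfy Eqn (5).

| $\gamma$ | $(n,K,\Lambda)$ | Guaranteed factor per phase | $\gamma^n$ |
|---|---|---|---|
| $0.99$ | $(40,\,1.7,\,0.8)$ | $0.541$ | $0.669$ |
| $0.9999$ | $(1000,\,4.4,\,0.75)$ | $0.631$ | $0.905$ |

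### 4.2 Understanding LogTrack

We describe the proof informally for $\bar c=1$. The score update multiplies the weight of each action by $1+(Q-h)/\delta$, as if the actions were assets in a portfolio. The log-wealth of such a portfolio trails the best asset by at most $\log A$, however abruptly the returns change. Each state therefore loses about $\delta\log A$, and the total loss over the horizon is $H\delta\log A$. To reduce an error of size $\Delta$, we can afford $\delta\approx\Delta/(H\log A)$.

The proof applies the same tracker $F$ to the state values and examines the state with the largest error at the end of a phase. If the tracker there rose by at least $K\delta$ per iteration on average, the error has fallen by $nK\delta$. Otherwise it was often close to its target, and so has forgotten its initial condition. The portfolio bound then applies. Forgetting takes about $e^K$ iterations, which permits $K\approx\log H$.

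### 4.3 Implementation with policy evaluation only

At $\bar c=1$, the same guarantee can be had without the inner maximization of DoMo-VI. Replace the value update by the solution of the linear system

$$V_{i+1}(x)=\mathcal T^{\mu_i}V_{i+1}(x)-\delta\,\mathrm{KL}\big(\mu_i(\cdot|x)\,\|\,\nu\big).\tag{6}$$

**Theorem 6 (Policy iteration faster than $\gamma$).** *Consider an instance with $\mathcal T^\nu V_0\ge V_0$, for example one with nonnegative rewards and $V_0=0$. Run Algorithm 1 with $\kappa=c=1$, the update (6), and parameters satisfying Eqn (5). Then for every $j\ge1$,*

$$\|V^*-V^{\mu_{jn-1}}\|\le\Big(1+\frac{nK}{H\Lambda}\Big)^{-j}.$$

*For fixed $A$, $H\to\infty$ and $\varepsilon\le1/2$, suitable parameters give an $\varepsilon$-optimal policy after at most*

$$(1+o(1))\,\frac{H\log A}{\log H}\,\log\frac1\varepsilon$$

*regularized policy evaluations.*

## 5. Discussion

**Enhanced policy iteration.** At $\bar c=1$, Eqn (3) reads $V_{i+1}(x)=\sum_a\mu_i(a|x)\max\{Q_{i+1}(x,a),M_i(x)\}$. This is the optimal stopping recursion of Bertsekas and Yu (2012), who proved convergence at rate $\gamma$ for arbitrary exploration policies. Our results show that, from a pessimistic start, well-chosen exploration policies save a factor $\log H/\log A$.

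**The rate $\gamma$ in policy optimization.** Policy iteration and entropy-regularized natural policy gradient (Cen et al., 2022) have the dimension-free rate $\gamma$. Johnson et al. (2023) obtained this rate for policy mirror descent and proved it optimal for that family. Their Theorem 4.2 gives, for each $n$, an MDP with $2n+1$ states and an initial policy such that, for any step sizes, the error after $k<n$ steps is at least $\gamma^k/2$ times the initial error. The method of Theorem 6 lies outside that family. We know of no earlier method with one policy evaluation per iteration whose iteration bound is $o(H\log(1/\varepsilon))$ uniformly in the number of states.

**Multi-step greedy policies.** Efroni et al. (2018) obtain the rate $\xi(\lambda)$ by solving a control problem with discount $\gamma\lambda$ at each iteration. This amounts to giving every action trace weight $\lambda$ at once. In DoMo-VI the actions share a total budget $\bar c$, and Table 1 measures the cost of that constraint.

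**Prediction with expert advice.** Running one experts algorithm per state is an idea of Even-Dar et al. (2009). The constant regret of mixtures under logarithmic loss is classical (Vovk, 1998), and Chernov and Zhdanov (2010) showed that it survives discounting of past losses. Lemma 8 below is in that spirit. Here the discounting arises from the tracker $F$ itself, and the concavity of $F$ carries the bound through the Bellman equation. Chains with secret actions are standard hard instances for exploration (Koenig and Simmons, 1993).

**Scope.** We count exact outer iterations, and make no claim about sample complexity, total running time or function approximation. Pessimism also matters. Take one state with identical actions and $V_0>V^*$. The improvement step then selects the shortest trace, so $V_{i+1}-V^*\ge\xi(\bar c/A)(V_i-V^*)$ for every $\mu_i$.

## 6. Conclusion

We have determined the asymptotic minimax iteration complexity of exact, pessimistically initialized DoMo-VI for a fixed number of actions and a fixed threshold. The rate of Tang et al. (2023) is the best available to fixed schedules. Adaptive behavior gives an unbounded speed-up exactly when $\bar c\ge1$, and for $\bar c<A$ the optimal speed-up is $\log H/\log(A/\bar c)$. It remains open whether simpler rules, such as $\epsilon$-greedy behavior, attain this rate, and how much of the gain survives sampling noise.

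---

## Appendix A. Proof of theoretical results

For a nonnegative vector $q$ over actions, write $|q|=\sum_aq(a)$.

### A.1 Proof of Lemma 1 (Stopping form)

Define

$$G^\pi U(x)=\sum_a\pi(a|x)Q_i(x,a)+\sum_aq^\pi(a|x)\big(Q_U(x,a)-Q_i(x,a)\big),$$

$$GU(x)=M_i(x)+\max_q\sum_aq(a)\big(Q_U(x,a)-M_i(x)\big),$$

with $q$ ranging as in Eqn (3). Both maps are monotone $\gamma$-contractions. By Eqn (1), the fixed point of $G^\pi$ is $\mathcal R^{\pi,\mu_i}_{\bar c}V_i$. Let $\bar U$ be the fixed point of $G$.

The vector $q^\pi(\cdot|x)$ is feasible, and $\sum_a(\pi-q^\pi)Q_i\le(1-|q^\pi|)M_i$. Hence $G^\pi U\le GU$ for all $U$, and so $\mathcal R^{\pi,\mu_i}_{\bar c}V_i\le\bar U$ for all $\pi$.

Taking $q=0$ gives $\bar U\ge M_i\ge V_i$, so $Q_{\bar U}\ge Q_i$. At each state choose $q$ attaining the maximum in $G\bar U$. Complete it to a policy $\pi$ by placing the mass $1-|q|$ on an action that is greedy for $Q_i$. Then $q^\pi\ge q$, and

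$$G^\pi\bar U\ge\sum_a\pi Q_i+\sum_aq\,(Q_{\bar U}-Q_i)=G\bar U=\bar U.$$

Thus $G^\pi\bar U=\bar U$. It follows that $V_{i+1}=\bar U$, and that the maximizers are exactly the policies with $G^\pi\bar U=G\bar U$. This condition involves only $\mu_i,Q_i,Q_{i+1}$.

For any maximizer, $q^\pi\le\pi$ and $Q_{\bar U}\ge Q_i$ give $\bar U=G^\pi\bar U\le\mathcal T^\pi\bar U$. Iterating $\mathcal T^\pi$ gives $\mathcal T^\pi\bar U\le V^\pi$. ∎

### A.2 Proof of Theorem 3 (Limits of adaptive rules)

**The lock.** Fix integers $\ell,m\ge1$ and $\zeta\in(0,1)$, and put $\theta=(1-\zeta)\gamma^\ell$. The states are $\bot,0,1,\dots,m\ell$.

- States $\bot$ and $0$ are absorbing under all actions, with rewards $0$ and $1-\gamma$ respectively.
- At state $k\ge1$, one action $a_k$ leads to $k-1$. All others lead to $\bot$ with reward $0$.
- *Block* $j$ consists of the states $(j-1)\ell+1,\dots,j\ell$. Its last state is *gate* $j$. There $a_{j\ell}=1$, and this action has reward $-\zeta\gamma^\ell\theta^{j-1}$.
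- At the other states of a block, $a_k$ has reward $0$ and is called a *secret*.

By induction, $V^*(j\ell)=\theta^j$. With $V_0=0$ this is an instance, and its reward table does not depend on the secrets.

By Eqn (4), $0\le V_i\le V^*$. So $V_i(\bot)=0$, and all actions other than $a_k$ have action value $0$. For $k\ge1$, Eqn (3) becomes

$$V_{i+1}(k)=(1-\lambda_i(k))M_i(k)+\lambda_i(k)M_{i+1}(k),\tag{7}$$

where $M_i(k)=\max\{0,Q_i(k,a_k)\}$ and $\lambda_i(k)=\min\{1,\bar c\mu_i(a_k|k)\}$.

**Closed gates.** Say that gate $j$ is *closed at time $i$* if $Q_i(j\ell,1)<0$. By monotonicity it is then closed at all earlier times. Since $0\le V_t\le M_t$, induction on $k$ gives

$$V_t(k)=M_t(k)=0\qquad\text{for all }k\ge j\ell\text{ and }t\le i.\tag{8}$$

If $i\ge1$, Eqn (4) also gives $0=V_i(j\ell)\le\pi_i(1|j\ell)\,Q_i(j\ell,1)$. Therefore

$$\pi_i(1|j\ell)=0,\qquad V^*(j\ell)-V^{\pi_i}(j\ell)=\theta^j.\tag{9}$$

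**Part (a).** Take $\zeta=1/H$, so that $\theta=\gamma^{\ell+1}$. Draw the secrets independently and uniformly, and fix the rule's seed. Set $J_0=0$. For $i\ge1$, let $J_i$ be the first gate closed at time $i$, or $m+1$ if there is none.

We claim that, conditionally on $J_i=j\le m$ and on the secrets of the first $j$ blocks, the policy $\mu_i$ is determined and the other secrets remain independent and uniform.

For $i=0$ this holds because $(V_0,Q_0)$ does not depend on the secrets. For $i\ge1$, take secrets for which $J_i=j$, and change those beyond block $j$ arbitrarily. We show by induction on $t\le i$ that the two runs have the same $(V_t,Q_t)$. If they agree before time $t$, they use the same $\mu_{t-1}$. The states $\bot,0,\dots,j\ell$ form the same sub-MDP in both runs, so $V_t$ and $Q_t$ agree there by Lemma 1. In particular, gate $j$ is closed at time $t$ in both runs. By Eqn (8), both have $V_t=0$ and $Q_t=r$ beyond it. Thus the event $J_i=j$, and the history on that event, depend only on the first $j$ blocks. This proves the claim.

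Work under this conditioning. For a block $b>j$, let $Y_b$ be the product of $\lambda_i(k)$ over its $\ell-1$ non-gate states. The $Y_b$ are independent, and $\mathbb EY_b\le(\bar c/A)^{\ell-1}$.

We have $M_i=0$ throughout block $b$. So Eqn (7) gives $V_{i+1}(k)=\gamma\lambda_i(k)V_{i+1}(k-1)$ at its non-gate states. Since $V_{i+1}((b-1)\ell)\le\theta^{b-1}$,

$$Q_{i+1}(b\ell,1)\le\gamma^\ell\theta^{b-1}(Y_b-\zeta).$$

Gate $b$ is therefore closed at time $i+1$ unless $Y_b\ge1/H$. By Markov's inequality, that event has probability at most $p$. Hence $J_{i+1}-J_i>d$ has probability at most $p^d$ for every integer $d\ge0$, and $\mathbb E[J_{i+1}-J_i]\le1/(1-p)$. If $J_i=m+1$, the increment is zero. Summing gives $\mathbb EJ_N\le N/(1-p)$.

By Eqn (9) and Jensen's inequality,

$$\mathbb E\|V^*-V^{\pi_N}\|\ge\mathbb E\,\theta^{J_N}-\theta^{m+1}\ge\theta^{N/(1-p)}-\theta^{m+1}.$$

After averaging over the seed, some choice of secrets has expected loss at least this large. Let $m\to\infty$.

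**Part (b).** Take $\ell=m=1$. At state $0$ all actions are identical, and the largest feasible $|q|$ is $\bar c$ for every $\mu_i$. Eqn (3) gives

$$V_{i+1}(0)=1-\gamma+\gamma\big((1-\bar c)V_i(0)+\bar cV_{i+1}(0)\big).$$

So $V_N(0)=1-\xi(\bar c)^N$. The gate is closed at time $N$ whenever $\zeta>V_N(0)$, and the loss is then at least $\gamma(1-\zeta)$. Let $\zeta\downarrow V_N(0)$. ∎

### A.3 Proof of Proposition 4 (Fixed and on-policy behavior)

Write $\lambda=\bar c/A$, $\xi=\xi(\lambda)$ and $e_i=V^*-V_i$.

**Upper bound in (a).** In Eqn (3), put mass $\lambda$ on an optimal action $a^*$ and use $M_i(x)\ge Q_i(x,a^*)$. This gives

$$\|e_{i+1}\|\le\gamma(1-\lambda)\|e_i\|+\gamma\lambda\|e_{i+1}\|.$$

Hence $\|e_N\|\le\xi^N$, and Eqn (4) transfers the bound to $\pi_N$.

**Lower bound in (a).** Use a lock with a single block, whose non-gate states are $1,\dots,m$ and whose gate is $m+1$. Change its rewards so that each secret action pays $1-\gamma$ and the gate action pays $-\gamma\zeta$. Then $V^*=1$ on $0,\dots,m$, and $V^*(m+1)=\gamma(1-\zeta)$. Eqn (7) still holds. For $1\le k\le m$ it reads

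$$e_{i+1}(k)=\gamma\Big[e_i(k-1)-\lambda_i(k)\big(e_i(k-1)-e_{i+1}(k-1)\big)\Big].$$

Draw the secrets independently and uniformly. Because the schedule is fixed, the errors at $k-1$ depend only on $a_1,\dots,a_{k-1}$. The coefficient $\lambda_i(k)$ depends only on $a_k$ and has mean at most $\lambda$. Since $e_i\ge e_{i+1}$,

$$\mathbb Ee_{i+1}(k)\ge\gamma(1-\lambda)\,\mathbb Ee_i(k-1)+\gamma\lambda\,\mathbb Ee_{i+1}(k-1).$$

The function $\xi^i-\gamma^k$ satisfies this recursion with equality. It is at most $\mathbb Ee_i(k)$ when $i=0$ or $k=0$, and hence everywhere. So some choice of secrets has $e_N(m)\ge\xi^N-\gamma^m$, which is positive for large $m$.

The value $V_N(m)$ does not depend on $\zeta$. For $\zeta>V_N(m)$ the gate is closed at time $N$, and as in Eqn (9) the loss there is $\gamma(1-\zeta)$. Let $\zeta\downarrow V_N(m)$, and then $m\to\infty$.

**Part (b).** Use the lock of Section A.2 with $\ell=1$, $\zeta=H^{-2}$ and $m=N+k_0$. If $V_1(k-1)\le(\lambda\theta)^{k-1}$, then

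$$Q_1(k,1)\le\gamma\theta^{k-1}(\lambda^{k-1}-\zeta)\le\lambda^{k-1}\theta^k,$$

and Eqn (7) gives $V_1(k)\le(\lambda\theta)^k$. As $V_1(0)\le1$, these bounds hold for all $k$. In particular, gate $k_0$ is closed at time $1$.

Suppose gate $j<m$ is closed at time $i\ge1$. By Eqn (9), $\mu_i(1|j)=\pi_i(1|j)=0$. Then Eqn (7) gives $V_{i+1}(j)=0$, so gate $j+1$ is closed at time $i+1$. Thus gate $k_0+N-1$ is closed at time $N$, and Eqn (9) gives the bound. ∎

### A.4 Proof of Theorem 5 (Convergence rate of LogTrack)

Consider one phase, and index its iterates by $t=0,\dots,n$. Assume $\|V^*-V_0\|\le\Delta=W\delta$. We will prove

$$\|V^*-V_n\|\le H\Lambda\delta.\tag{10}$$

Since $H\Lambda/W=(1+nK/(H\Lambda))^{-1}$, the theorem then follows by induction over phases and Eqn (4).

On the convex set $\{(h,f):f\ge h\}$, the function $F$ is jointly concave and nondecreasing in $h$. It also satisfies

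$$h\le F(h,f)\le f,\qquad F(h+b,f+b)=F(h,f)+b\quad(b\in\mathbb R).$$

Let $\tilde Q_{t+1}=\kappa Q_{t+1}+(1-\kappa)Q_t$. The scores are $h_0=Q_0$ and $h_{t+1}=F(h_t,\tilde Q_{t+1})$. For the analysis, define a tracker of the state values by

$$u_{-1}=u_0=V_0,\qquad u_{t+1}=F(u_t,V_{t+1}).$$

Because $V_t$ is nondecreasing, induction gives

$$h_t\le Q_t\le\tilde Q_{t+1}\le Q_{t+1},\qquad V_0\le u_t\le V_t\le V^*.$$

So both recursions are well defined. Put $z_t=1+(V_{t+1}-u_t)/\delta$. Then

$$1\le z_t\le1+W,\qquad u_{t+1}-u_t=\delta\log z_t.\tag{11}$$

The next two lemmas bound the scores from below and from above in terms of $u_t$.

**Lemma 7 (Scores dominate the back-up).** *For $0\le t\le n$, we have $h_t\ge r+\gamma P\big(\kappa u_t+(1-\kappa)u_{t-1}\big)$.*

*Proof.* Equality holds at $t=0$. Assume the claim at time $t$. Monotonicity in $h$ and the shift identity give

$$h_{t+1}\ge r+F\Big(\gamma P\big(\kappa u_t+(1-\kappa)u_{t-1}\big),\ \gamma P\big(\kappa V_{t+1}+(1-\kappa)V_t\big)\Big).$$

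At $(x,a)$, the argument of $F$ is a convex combination of the following points of its domain:

- $(u_t(x'),V_{t+1}(x'))$, with weight $\gamma\kappa P(x'|x,a)$;
- $(u_{t-1}(x'),V_t(x'))$, with weight $\gamma(1-\kappa)P(x'|x,a)$;
- $(0,0)$, with weight $1-\gamma$.

The values of $F$ at these points are $u_{t+1}(x')$, $u_t(x')$ and $0$. Jensen's inequality gives the claim at time $t+1$. ∎

For a fixed state $x$, define

$$w_t(a)=\exp\frac{h_t(x,a)-u_t(x)}{\delta},\qquad\Psi_t=\max\Big\{\max_aw_t(a),\ \frac1c\sum_aw_t(a)\Big\},\qquad D_t=\log\frac{\Psi_t}{B}.$$

By construction, for every action $a$,

$$h_t(x,a)\le u_t(x)+\delta(\log B+D_t).\tag{12}$$

Also $Q_0(x,a)-V_0(x)\le V^*(x)-V_0(x)\le W\delta$. Since $B\ge1$, this gives $\Psi_0\le Be^W$, that is, $D_0\le W$.

**Lemma 8 (Forgetting).** *At every state, and for $0\le t<n$, we have $D_{t+1}\le(1-1/z_t)D_t$.*

*Proof.* Drop $x$, and write $w,\Psi,D,z,\mu$ for the quantities at time $t$. Let

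$$S=\sum_aw(a),\qquad y_a=1+\frac{\tilde Q_{t+1}(a)-h_t(a)}{\delta}.$$

Then $\mu(a)=w(a)/S$ and $w_{t+1}(a)=w(a)y_a/z$.

We have $\max_aw(a)\ge S/A$ and $B\ge1$, so $\max_aw(a)\ge\Psi/B$. Consequently

$$M_t\ge\max_ah_t(a)\ge u_t+\delta D.$$

Let $0\le q\le c\mu$ with $|q|\le1$. Then $\kappa q$ is feasible in Eqn (3). Using $Q_t\le M_t$,

$$V_{t+1}\ge M_t+\kappa\sum_aq(a)\big(Q_{t+1}(a)-M_t\big)\ge\sum_aq(a)\tilde Q_{t+1}(a)+(1-|q|)M_t.$$

Subtract $u_t$, divide by $\delta$ and add $1$ to obtain

$$z\ge\sum_aq(a)\big(y_a+\log w(a)\big)+(1-|q|)(1+D).\tag{13}$$

We apply Eqn (13) once for each term in $\Psi_{t+1}$.

*The sum of the weights.* Take $q=\mu$. Since $\sum_a\mu(a)\log w(a)=\log(S/A)+\mathrm{KL}(\mu\|\nu)$, we get

$$z\ge\sum_a\mu(a)y_a+\log(S/A).\tag{14}$$

Hence $\sum_aw_{t+1}(a)\le S\big(1-\log(S/A)/z\big)$. Now use $1-v\le e^{-v}$, followed by $z\ge1$ and $\log(S/A)\le D$:

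$$\log\frac{\sum_aw_{t+1}(a)}{cB}\le\Big(1-\frac1z\Big)\log\frac SA\le\Big(1-\frac1z\Big)D.$$

*A single weight.* Fix $a$, and let $q$ put mass $\rho=w(a)/\Psi$ on $a$ and none elsewhere. The definition of $\Psi$ gives $\rho\le\min\{1,c\mu(a)\}$, so this choice is allowed. Moreover $\log w(a)=\log\rho+\log\Psi\ge\log\rho+D$. Eqn (13) gives

$$z\ge\rho y_a+D+(1-\rho+\rho\log\rho)\ge\rho y_a+D.$$

Therefore $w_{t+1}(a)=\Psi\rho y_a/z\le\Psi(1-D/z)$, and so $\log(w_{t+1}(a)/B)\le(1-1/z)D$.

The two bounds together prove the lemma. ∎

**Completing the phase.** Let $\beta=\|V^*-u_n\|$, and let $x$ be a state at which $V^*(x)-u_n(x)=\beta$. Since $u_n\le V_n\le V^*$, it suffices to show $\beta\le H\Lambda\delta$.

*Case 1: $\sum_{t<n}\log z_t(x)\ge nK$.* By Eqn (11), $u_n(x)\ge V_0(x)+nK\delta$. Hence $\beta\le W\delta-nK\delta=H\Lambda\delta$.

*Case 2: $\sum_{t<n}\log z_t(x)<nK$.* The inequality of arithmetic and geometric means gives $\sum_{t<n}1/z_t(x)\ge ne^{-K}$. By Lemma 8, at the state $x$,

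$$D_n\le W\prod_{t<n}\Big(1-\frac1{z_t(x)}\Big)\le W\exp(-ne^{-K}).$$

Let $a^*$ be optimal at $x$. Lemma 7, Eqn (11) and $u_n\ge V^*-\beta$ give

$$h_n(x,a^*)\ge V^*(x)-\gamma\beta-(1-\kappa)\,\delta\log(1+W).$$

Comparing with Eqn (12) and applying Eqn (5),

$$(1-\gamma)\beta\le\delta\Big(\log B+(1-\kappa)\log(1+W)+W\exp(-ne^{-K})\Big)\le\delta\Lambda.$$

This proves Eqn (10) in both cases. ∎

### A.5 Proof of Theorem 2 (Exact speed-ups)

For fixed $\lambda\in[0,1)$,

$$\log\frac1{\xi(\lambda)}=\log\Big(1+\frac1{H\gamma(1-\lambda)}\Big)\sim\frac1{H(1-\lambda)}.$$

Also $\log(1/\varepsilon)\ge\log2$, which makes all the estimates below uniform in $\varepsilon$.

**The first two rows.** Proposition 4(a) gives the second row. For the first, Eqn (4) bounds the loss above by $\gamma^N$. Proposition 4(b) matches this, because $k_0=O(\log H)$ and $-\log\big(\gamma(1-H^{-2})\big)\sim1/H$.

**Lower bounds for adaptive rules.** Write $L=\log H$. For $\bar c<1$, use Theorem 3(b). For $\bar c\ge1$, use Theorem 3(a) with

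$$\ell=1+\Big\lceil\frac{\log(HL)}{\log(A/\bar c)}\Big\rceil.$$

Then $p\le1/L$, and

$$\mathcal N(\varepsilon)\ge\frac{(1-p)\log(1/\varepsilon)}{(\ell+1)\log(1/\gamma)}=(1-o(1))\,\frac{H\log(A/\bar c)}{L}\log\frac1\varepsilon.$$

**Upper bounds for adaptive rules.** For large $H$, choose

$$n=\lceil H/L^2\rceil,\qquad K=L-4\log L,\qquad\Lambda=\log B+(1-\kappa)(L+2\log L)+1/L.\tag{15}$$

Then $W=O(HL)$ and $ne^{-K}\ge L^2$. So for large $H$ we have $1+W\le HL^2$ and $W\exp(-ne^{-K})\le1/L$, which gives Eqn (5).

Since $\Lambda\ge\log B>0$, we have $nK/(H\Lambda)\to0$. Theorem 5 yields

$$\mathcal N(\varepsilon)\le n\left\lceil\frac{\log(1/\varepsilon)}{\log\big(1+nK/(H\Lambda)\big)}\right\rceil=(1+o(1))\,\frac{H\Lambda}{K}\log\frac1\varepsilon.$$

Finally, $K/\Lambda\to1/(1-\bar c)$ if $\bar c<1$, and $K/\Lambda\sim L/\log(A/\bar c)$ if $\bar c\ge1$. ∎

### A.6 Proof of Theorem 6 (Policy iteration faster than $\gamma$)

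Use the notation of Section A.4 with $\kappa=c=1$. At each state define

$$\Phi(\mu,Q)=\sum_a\mu(a)Q(a)-\delta\,\mathrm{KL}(\mu\|\nu).$$

Eqn (6) says that $V_{t+1}$ is the fixed point of the monotone contraction $U\mapsto\Phi(\mu_t,Q_U)$. The penalty is nonnegative, so $V_{t+1}\le V^{\mu_t}\le V^*$.

**The values are nondecreasing.** We prove $\Phi(\mu_t,Q_t)\ge V_t$ by induction. This implies $V_{t+1}\ge V_t$.

At $t=0$, the softmax policy $\mu_0$ maximizes $\Phi(\cdot,Q_0)$. In the first phase, compare it with $\nu$ and use $\mathcal T^\nu V_0\ge V_0$. In a later phase, compare it with the last policy $\mu^-$ of the preceding phase. The value $V_0$ solves Eqn (6) for $\mu^-$ at a larger temperature, so $\Phi(\mu^-,Q_0)\ge V_0$.

Suppose the claim holds through time $t$. Then $Q_{t+1}\ge Q_t\ge h_t$, so $y_a\ge1$ for all $a$. Let $\bar y\ge1$ and $\sigma^2$ be the mean and variance of $y_a$ under $\mu_t$. We have $\mu_{t+1}(a)=\mu_t(a)y_a/\bar y$. Also, $Q_{t+1}(a)-\delta\log\mu_t(a)$ equals $\delta y_a$ plus a term that does not depend on $a$. Hence

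$$\Phi(\mu_{t+1},Q_{t+1})-\Phi(\mu_t,Q_{t+1})=\delta\Big(\frac{\sigma^2}{\bar y}-\mathrm{KL}(\mu_{t+1}\|\mu_t)\Big)\ge\delta\Big(\frac{\sigma^2}{\bar y}-\frac{\sigma^2}{\bar y^2}\Big)\ge0,$$

where the first inequality uses $\log v\le v-1$. Since $\Phi(\mu_t,Q_{t+1})=V_{t+1}$, the induction is complete.

**The rate.** Section A.4 used the DoMo-VI update only to establish $V_t\le V_{t+1}\le V^*$ and to prove Lemma 8. The former has just been shown. For the latter, $c=1$ gives $\Psi_t=\sum_aw_t(a)$, so only the bound on the sum of the weights is needed. That bound follows from Eqn (14), which now holds with equality: by Eqn (6),

$$z=\sum_a\mu(a)\big(y_a+\log w(a)\big)-\mathrm{KL}(\mu\|\nu)=\sum_a\mu(a)y_a+\log(S/A).$$

So Eqn (10) holds in every phase, and $V^{\mu_{n-1}}\ge V_n$ gives the stated bound on the policy. The parameters in Eqn (15) give the iteration count. ∎
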